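# GENERIC LINEAR REGULARITY FOR A COLLECTION OF CLARKE REGULAR SETS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a transversality theorem for nonsmooth sets to which Sard's theorem does not apply. Any finite collection of closed Clarke regular sets in $R^d$, in particular of subsmooth sets, becomes transversal, and hence locally linearly regular, after a generic $C^1$ deformation. Semialgebraic sets may be included in the collection. On a prescribed compact set, a suitable deformation of $C^1$ size $\delta$ makes the modulus at most $C(d)/\delta$, whatever the sets and their number. We also treat maps from $R^d$ into a Banach space with a subsmooth target set. For arbitrary closed sets, $C^1$ deformations may fail, but in every Banach space a small bi-Lipschitz deformation produces local linear regularity.

**Key words.** *linear regularity, transversality, Clarke regularity, subsmoothness, genericity*

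**AMS subject classifications.** *49J52, 49J53, 90C31, 57N75*

**1. Introduction.** Linear regularity is a basic hypothesis in the calculus of normal cones and in the convergence theory of projection methods (see [2,8,13]). A collection $\{A_1,\dots,A_n\}$ of closed sets in a Banach space $X$ is locally linearly regular at a common point $a$ if, for some $\tau>0$,

$$(1.1)\qquad \operatorname{dist}\Big(x,\bigcap_{i=1}^nA_i\Big)\le\tau\sum_{i=1}^n\operatorname{dist}(x,A_i)\quad\text{for all $x$ near $a$.}$$

The infimum of these $\tau$ is the modulus $\eta(A_1,\dots,A_n;a)$. Zheng and Ng [20] characterized (1.1) by normal cones, and computed the modulus, when $X$ is an Asplund space and the sets are subsmooth in the sense of [1]. We ask whether, for such sets, (1.1) is the rule or the exception.

In $R^d$ the usual sufficient condition for (1.1) is transversality at $a$:

$$(1.2)\qquad x_i^*\in N(A_i,a),\quad x_1^*+\dots+x_n^*=0\quad\Longrightarrow\quad x_1^*=\dots=x_n^*=0,$$

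where $N$ is the limiting normal cone. Transversality is known to be typical in three situations.

(S1) For manifolds and Whitney stratified sets it holds after a generic deformation, by Thom's theorem [16] (see also [14,18]).

(S2) For semialgebraic or definable sets it holds after almost every translation [8,12].

(S3) For two sets of positive reach it holds after almost every rigid motion [9]. This extends to a class of sets defined by differences of convex functions [10].

These results rest on theorems of Sard type, which fail for subsmooth sets. By Whitney's example [19], a $C^1$ surface and a plane in $R^3$ can violate (1.1) for a set of translations of positive measure. By an example of Buczolich [3], they can violate (1.2) for an open set of rigid motions. Nor does (S1) apply, since the corners of a subsmooth set may be dense in its boundary.

We show that Thom's conclusion nevertheless holds in the $C^1$ topology, even for the larger class of Clarke regular sets. Suppose that each $A_i\subset R^d$ is closed and is either Clarke regular or semialgebraic, and put $B_i=(I+g_i)^{-1}(A_i)$.

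(G1) For a generic small $C^1$ map $g=(g_1,\dots,g_n)$, the sets $B_i$ are transversal at all their common points.

(G2) Given a compact set $K$ and $\delta\in(0,1)$, there is a $C^\infty$ map $g$ of $C^1$ norm at most $\delta$ such that, at each common point $a\in K$, the $B_i$ are transversal and $\eta(B_1,\dots,B_n;a)\le C(d)/\delta$.

To our knowledge, (G1) is new already for subsmooth sets, and the uniform bound in (G2) is new also for semialgebraic sets. Both follow from Theorem 4.1, whose only hypothesis on a closed set in $R^m$ is that, for each $k$, the points with $k$ independent normals have $(m-k+1)$-dimensional Hausdorff measure zero. An example shows that finite measure is not enough.

Section 2 verifies this hypothesis for the classes just named. Section 3 constructs the perturbations. It borrows the idea of moving the vertices of a fine triangulation from Thurston's jiggling lemma [17], and the idea of working color by color with decreasing amplitudes from Donaldson [5]. Section 4 contains the transversality theorem, a version for maps from $R^d$ into a Banach space with a subsmooth target set, and a result on bi-Lipschitz deformations of arbitrary closed sets.

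**2. Singular points of a closed set.** Let $\Omega$ be a closed subset of a real Banach space $Y\neq\{0\}$. We write $\hat N(\Omega,z)\subset N(\Omega,z)\subset N_c(\Omega,z)$ for the Fréchet, limiting and Clarke normal cones [4,15]. The set $\Omega$ is *Clarke regular* if these cones coincide at each of its points. It is *subsmooth* if for every $a\in\Omega$ and $\varepsilon>0$ there is $r>0$ such that

$$(2.1)\qquad\langle y^*,z'-z\rangle\le\varepsilon\|y^*\|\,\|z'-z\|\quad\text{for all }z,z'\in\Omega\cap B(a,r),\ y^*\in N_c(\Omega,z).$$

Subsmooth sets are Clarke regular. The spaces $R^d$ and $R^m$ carry the Euclidean norm $|\cdot|$. In finite dimensions $N(\Omega,\cdot)$ has closed graph, the limiting normal cone of a product is the product of the limiting normal cones, and $N(\varphi^{-1}(\Omega),x)=\varphi'(x)^*N(\Omega,\varphi(x))$ for a $C^1$ diffeomorphism $\varphi$ [15, Chapter 6].

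Let $\tilde N$ stand for $N$ in a finite dimensional setting, or for $N_c$ in general. The next lemma is well known (cf. [11]).

LEMMA 2.1. *Let $h:X\to Y$ be a $C^1$ map with $h(a)\in\Omega$, and let $c>0$. Suppose that $\|h'(a)^*y^*\|\ge c\|y^*\|$ for all $z\in\Omega$ near $h(a)$ and all $y^*\in\tilde N(\Omega,z)$. Then, for each $\tau>1/c$,*

$$(2.2)\qquad\operatorname{dist}(x,h^{-1}(\Omega))\le\tau\operatorname{dist}(h(x),\Omega)\quad\textit{for all $x$ near $a$.}$$

*Proof.* Fix $\mu>0$ with $c(1-\mu)>1/\tau+\mu\|h'(a)\|$. Let $x$ be near $a$, and take $z\in\Omega$ with $\|h(x)-z\|$ small. Ekeland's principle gives $(u,w)\in X\times\Omega$ with $\tau^{-1}\|u-x\|+\mu\|w-z\|\le\|h(x)-z\|$ which minimizes
$$(u',w')\mapsto\|h(u')-w'\|+\tau^{-1}\|u'-u\|+\mu\|w'-w\|$$
over $X\times\Omega$. If $h(u)\ne w$, the optimality condition provides a unit functional $e^*$ and $y^*\in\tilde N(\Omega,w)$ with $\|h'(u)^*e^*\|\le1/\tau$ and $\|e^*-y^*\|\le\mu$. Then
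$$c(1-\mu)\le1/\tau+\|h'(u)-h'(a)\|+\mu\|h'(a)\|,$$
which is false for $u$ near $a$. Hence $h(u)=w$, and (2.2) follows. □

For a closed set $\Omega\subset R^m$ and $k\ge0$, put

$$\Sigma_k(\Omega):=\{y\in\Omega:\ \dim\operatorname{span}N(\Omega,y)\ge k\}.$$

With $\mathcal H^s$ denoting Hausdorff measure, our main hypothesis is

$$(2.3)\qquad\mathcal H^{m-k+1}(\Sigma_k(\Omega))=0\quad\text{for }k=1,\dots,m.$$

Call a set *$j$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $R^j$. We say that $\Omega$ has *rectifiable singularities* if $\Sigma_k(\Omega)$ is $(m-k)$-rectifiable for $k=1,\dots,m$. This implies (2.3). The following argument is classical (compare [9] for sets of positive reach).

LEMMA 2.2. *For any closed set $A\subset R^m$, the points $w\in A$ at which $\hat N(A,w)$ contains $k$ linearly independent vectors form an $(m-k)$-rectifiable set.*

*Proof.* Let $v_1,\dots,v_k\in\hat N(A,w)$ be independent. There is an integer $j$ such that every $k\times m$ matrix $Q$ with rows close enough to the $v_i$ has rank $k$ and satisfies $\operatorname{dist}(z,\ker Q)\le j|Qz|_\infty$ for all $z$. Choose such a $Q$ with rational entries and with rows within $1/(4j)$ of the $v_i$. For some integer $l$,
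$$\max_i\,(Q(z-w))_i\le\frac{|z-w|}{2j}\quad\text{for all }z\in A\text{ with }|z-w|\le\frac1l.$$
There are countably many triples $(Q,j,l)$. If $w,w'$ have the same triple and $|w-w'|\le1/l$, then applying the inequality at both points gives $\operatorname{dist}(w-w',\ker Q)\le|w-w'|/2$. So the orthogonal projection onto $\ker Q$ has a Lipschitz inverse on any set of such points of diameter at most $1/l$. □

PROPOSITION 2.1. *The following closed subsets of Euclidean spaces have rectifiable singularities:*

(i) *locally finite unions of closed Clarke regular sets;*

(ii) *sets with a locally finite $C^1$ stratification satisfying Whitney's condition* (a), *in particular semialgebraic sets and sets definable in an o-minimal structure;*

(iii) *finite products of sets with rectifiable singularities.*

*Proof.* (i) Let $A=\bigcup_iA_i$, $y\in A$ and $J=\{i:y\in A_i\}$. Local finiteness and regularity give
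$$N(A,y)\subset\bigcup_{i\in J}N(A_i,y)=\bigcup_{i\in J}\hat N(A_i,y)\subset\hat N\Big(\bigcap_{i\in J}A_i,y\Big).$$
Only countably many sets $J$ occur, so Lemma 2.2 applies.

(ii) A Fréchet normal is orthogonal to the stratum through its base point. By condition (a), so is a limiting normal. Hence $\Sigma_k$ lies in the strata of codimension at least $k$. Definable sets have such stratifications by [7].

(iii) The set $\Sigma_k(A_1\times\dots\times A_n)$ lies in the union of the products $\Sigma_{k_1}(A_1)\times\dots\times\Sigma_{k_n}(A_n)$ with $k_1+\dots+k_n=k$. □

Condition (2.3) will be used only through the next observation.

LEMMA 2.3. *Let $0\le j<m$, and let $M\subset R^m$ satisfy $\mathcal H^{m-j}(M)=0$. Let $\Gamma\subset R^m$ be a finite union of Lipschitz images of bounded subsets of $R^j$. Then $(\Gamma+b)\cap M=\emptyset$ for almost every $b\in R^m$.*

*Proof.* Cover $M$ by balls of radii $r_i\le1$ with $\sum r_i^{m-j}$ arbitrarily small. For each $i$, the set $\Gamma$ is covered by $Cr_i^{-j}$ balls of radius $r_i$, where $C$ depends only on $\Gamma$. So $M-\Gamma$ has outer measure at most a constant times $\sum r_i^{m-j}$. □

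**3. Piecewise affine perturbations.** Let $\mathcal T$ be the standard periodic triangulation of $R^d$. It consists of the simplices $\{0\le x_{\pi(1)}\le\dots\le x_{\pi(d)}\le1\}$, where $\pi$ is a permutation, together with their integer translates and all faces. Every simplex has diameter at most $\sqrt d$.

A map $q:R^d\to Y$ is *piecewise affine* if it is affine on each simplex of $\mathcal T$. Its values at the vertices can be prescribed freely. On a $d$-simplex each partial derivative of $q$ is a difference of two vertex values, so

$$(3.1)\qquad\operatorname{Lip}(q)\le2\sqrt d\,\|q\|_\infty.$$

The first lemma says that conditions which can be met on each simplex separately can be met on all simplices at once.

LEMMA 3.1. *There is $\kappa=\kappa(d)\in(0,\frac12]$ with the following property. Let $Y$ be a Banach space and $\mathcal F\subset\mathcal T$. For each $\sigma\in\mathcal F$, let $\mu_\sigma$ be a $[0,+\infty]$-valued function on the affine maps $\sigma\to Y$ such that*

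(a) *$\mu_\sigma(p)\ge\mu_\sigma(q)-\|p-q\|_\infty$ for all $p,q$;*

(b) *for all $q$ and $t>0$ there is $p$ with $\|p-q\|_\infty\le3\sqrt d\,t$ and $\mu_\sigma(p)\ge t$.*

*Then for each $\delta>0$ there is a piecewise affine $q:R^d\to Y$ with $\|q\|_\infty\le\delta/2$, $\operatorname{Lip}(q)\le\delta$ and $\mu_\sigma(q|_\sigma)\ge\kappa\delta$ for all $\sigma\in\mathcal F$.*

*Proof.* Each simplex meets a bounded number of others. We can therefore color $\mathcal T$ with $J=J(d)$ colors so that distinct simplices of one color are disjoint. Put $\lambda=(1+6\sqrt d)^{-1}$ and $t_j=\lambda^j\delta/\sqrt d$. Then

$$(3.2)\qquad3\sqrt d\sum_{i>j}t_i\le t_j/2\quad(j\ge0).$$

Start from $q_0=0$. Given $q_{j-1}$, apply (b) with $t=t_j$ on every $\sigma\in\mathcal F$ of color $j$, and change the values at the vertices of these disjoint simplices accordingly. Keep all other vertex values. The new map $q_j$ satisfies $\|q_j-q_{j-1}\|_\infty\le3\sqrt d\,t_j$, and $\mu_\sigma(q_j|_\sigma)\ge t_j$ for $\sigma\in\mathcal F$ of color $j$.

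Let $q=q_J$. By (a) and (3.2), $\mu_\sigma(q|_\sigma)\ge t_J/2$ for all $\sigma\in\mathcal F$, and $\|q\|_\infty\le t_0/2$. In view of (3.1), we may take $\kappa=\lambda^J/(2\sqrt d)$. □

The second lemma smooths $q$ while keeping its derivative along a nearby face.

LEMMA 3.2. *Let $q:R^d\to Y$ be bounded and piecewise affine, and let $\beta>0$. There is a $C^\infty$ map $\tilde q$ with $\|\tilde q\|_\infty\le\|q\|_\infty$, $\operatorname{Lip}(\tilde q)\le\operatorname{Lip}(q)$ and $\|\tilde q-q\|_\infty\le\beta$, such that each $p\in R^d$ admits a simplex $\sigma_p\in\mathcal T$ with*

$$(3.3)\qquad\operatorname{dist}(p,\sigma_p)\le\beta\quad\textit{and}\quad\tilde q'(p)(u'-u)=q(u')-q(u)\ \textit{ for all }u,u'\in\sigma_p.$$

*Proof.* We claim that, for some $s_0>0$, each $p$ lies within $\beta$ of a simplex $\sigma_p$ which is a face of every simplex meeting $B(p,s_0)$. Otherwise there are points $p_j$ for which this fails with radius $1/j$. By periodicity we may assume that $p_j\to p$. For large $j$, every simplex meeting $B(p_j,1/j)$ contains $p$, and so has as a face the smallest simplex containing $p$. This is a contradiction.

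Convolve $q$ with a smooth probability density supported in $B(0,s)$, where $s<s_0$ and $s\operatorname{Lip}(q)\le\beta$. The result $\tilde q$ satisfies the three bounds. Its derivative at $p$ is a convex combination of the derivatives of $q$ on $d$-simplices containing $\sigma_p$. This gives (3.3). □

**4. Main results.** With $\kappa$ from Lemma 3.1, put
$$\theta:=\frac{\kappa}{12\sqrt d},\qquad c(d):=\theta^d.$$

THEOREM 4.1. *Let $\Omega\subset R^m$ be a closed set satisfying (2.3), for instance a Clarke regular set. Let $f:R^d\to R^m$ be $C^1$, let $K\subset R^d$ be compact, and let $\delta\in(0,1]$ and $\gamma>0$. Then there is a $C^\infty$ map $g:R^d\to R^m$ with $\|g\|_\infty\le\gamma$ and $\|g'\|_\infty\le\delta$ such that $h=f+g$ satisfies*

$$(4.1)\qquad|h'(x)^*v|\ge c(d)\,\delta\,|v|\quad\textit{for all }x\in K\cap h^{-1}(\Omega),\ v\in N(\Omega,h(x)).$$

*Proof.* We sort the points of $\Omega$ by the approximate dimension of their normal cones, and treat the largest dimension first.

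*Step 1: the induction scheme.* Let $S(y)$ be the set of unit vectors in $N(\Omega,y)$, with $S(y)=\emptyset$ for $y\notin\Omega$. The graph of $S$ is closed. For $0\le k\le m$, define
$$w_k(y):=\inf_{\dim V=k}\ \max_{v\in S(y)}\operatorname{dist}(v,V),$$
where $V$ runs over linear subspaces and an empty maximum is $0$. If all vectors of $S(y)$ are at distance less than $\varepsilon$ from $V$, the same is true at all points near $y$. Thus $w_k$ is upper semicontinuous.

Let $K_1=\{x:\operatorname{dist}(x,K)\le1\}$, $L=1+\max_{K_1}\|f'\|$ and $\ell=\min\{d,m\}$. Put
$$\alpha_k:=\theta^{\ell+1-k}\delta\quad(0\le k\le\ell+1),\qquad M_k:=\{y:\ w_{k-1}(y)\ge\alpha_{k-1}/L\}\quad(1\le k\le\ell+1).$$
Each $M_k$ is a closed subset of $\Sigma_k(\Omega)$, and $M_1=\{y:S(y)\ne\emptyset\}$. For $k=\ell+1,\ell,\dots,1$, we construct $C^1$ maps $h_k$ such that

$$(\mathrm P_k)\qquad|h_k'(x)^*v|\ge\alpha_k\quad\text{whenever }x\in K,\ h_k(x)\in M_k,\ v\in S(h_k(x)).$$

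Write $\gamma_0=\gamma/(d+1)$. The first map will be $f$ plus a constant of norm at most $\gamma_0$. Each difference $g_k=h_k-h_{k+1}$ will be $C^\infty$, with

$$(4.2)\qquad\|g_k\|_\infty\le\gamma_0,\qquad\|g_k'\|_\infty\le\alpha_{k+1}/4.$$

The derivative bounds add up to less than $\delta$, so $\|h_k'\|\le L$ on $K_1$ at every stage. Since $\alpha_1\ge c(d)\delta$, the map $g=h_1-f$ will prove the theorem.

If $\ell=m$, then $M_{\ell+1}=\emptyset$ and we take $h_{\ell+1}=f$. If $\ell=d<m$, then (2.3) and Lemma 2.3 give a small constant $b$ such that $f(K)+b$ misses $M_{d+1}$, and we take $h_{\ell+1}=f+b$.

Now let $1\le k\le\ell$, and suppose that $h:=h_{k+1}$ has been constructed. Write $\alpha=\alpha_{k+1}$, so that $\alpha_k=\theta\alpha$.

*Step 2: a local alternative.* For $\rho>0$ and $x\in K$, let $S_x$ be the union of the sets $S(y)$ with $|y-h(x)|<\rho$. We claim that $\rho$ can be chosen so that each $x\in K$ has at least one of the following properties.

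(A) $|h'(x)^*v|\ge\alpha/2$ for all $v\in S_x$.

(B) There is a $k$-dimensional subspace $V_x$ with $\operatorname{dist}(v,V_x)\le\theta\alpha/L$ for all $v\in S_x$.

Fix $x_0\in K$. If $h(x_0)\in M_{k+1}$, then $(\mathrm P_{k+1})$ and the closedness of the graph of $S$ give (A), with one $\rho$, for all $x$ near $x_0$. Otherwise $w_k(h(x_0))<\theta\alpha/L$, and (B) holds, with one $\rho$, for all $x$ near $x_0$. Compactness of $K$ proves the claim.

Let $K'$ be the set of points of $K$ where (A) fails. Choose $r>0$ with $4r\le\min\{\rho,\gamma_0\}$ and $5\sqrt d\,r\le1$, and so small that

$$(4.3)\qquad|h(x)-h(\bar x)|\le\rho/4,\quad\|h'(x)-h'(\bar x)\|\le\theta\alpha\qquad(x,\bar x\in K,\ |x-\bar x|\le5\sqrt d\,r).$$

*Step 3: the $k$-simplices.* Let $\mathcal F$ consist of the $k$-simplices $\sigma\in\mathcal T$ for which some $x_\sigma\in K'$ satisfies $\operatorname{dist}(x_\sigma/r,\sigma)\le2\sqrt d$. Fix such a point for each $\sigma\in\mathcal F$, and put $V_\sigma=V_{x_\sigma}$ and $\Lambda_\sigma=h'(x_\sigma)$. For affine $q:\sigma\to R^m$, define
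$$\mu_\sigma(q):=\frac12\min_{v\in V_\sigma,\,|v|=1}\ \max_{u,u'\in\sigma}\big\langle v,\ \Lambda_\sigma(u'-u)+q(u')-q(u)\big\rangle.$$
Condition (a) of Lemma 3.1 is clear. To check (b), let $u_0,\dots,u_k$ be the vertices of $\sigma$. Let $T:R^k\to V_\sigma$ send the basis vector $e_j$ to the orthogonal projection of $\Lambda_\sigma(u_j-u_0)+q(u_j)-q(u_0)$ onto $V_\sigma$. By the singular value decomposition, there is $E:R^k\to V_\sigma$ of norm $2\sqrt d\,t$ such that all singular values of $T+E$ are at least $2\sqrt d\,t$. Obtain $p$ from $q$ by adding $Ee_j$ to the value at $u_j$, for $1\le j\le k$. For a unit vector $v\in V_\sigma$, some coordinate of $(T+E)^*v$ has absolute value at least $2t$. Hence $\mu_\sigma(p)\ge t$.

Lemma 3.1 now gives a piecewise affine map $q$ with

$$(4.4)\qquad\|q\|_\infty\le1,\qquad\operatorname{Lip}(q)\le\alpha/4,\qquad\mu_\sigma(q|_\sigma)\ge\kappa\alpha/4\quad(\sigma\in\mathcal F).$$

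*Step 4: the simplices of lower dimension.* Let $Z$ be the union of the finitely many simplices of dimension at most $k-1$ whose distance from $K/r$ is at most $1$. Put
$$\Gamma=\{h(ru)+rq(u):u\in Z\}.$$
Since $\mathcal H^{m-k+1}(M_k)=0$, Lemma 2.3 gives $b$ with $|b|\le r$ such that the compact set $\Gamma+b$ misses the closed set $M_k$. Choose $\beta\in(0,1]$ with $(L+2)\beta r$ less than the distance between these sets. With $\tilde q$ from Lemma 3.2, define
$$g_k(x):=r\tilde q(x/r)+b,\qquad h_k:=h+g_k.$$
Then $\|g_k\|_\infty\le2r\le\rho/2$, and (4.2) holds.

*Step 5: proof of $(\mathrm P_k)$.* Let $x\in K$, $y=h_k(x)\in M_k$ and $v\in S(y)$. Then $v\in S_x$. If (A) holds at $x$, we get $|h_k'(x)^*v|\ge\alpha/2-\alpha/4\ge\theta\alpha$.

Suppose that $x\in K'$. Put $p=x/r$, and take $u\in\sigma_p$ with $|p-u|\le\beta$. Then
$$|y-(h(ru)+rq(u)+b)|\le|h(x)-h(ru)|+r|\tilde q(p)-q(u)|\le(L+2)\beta r.$$
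By the choice of $\beta$, the point $u$ is not in $Z$. Hence $\dim\sigma_p\ge k$.

Let $\sigma$ be a $k$-dimensional face of $\sigma_p$. Since $\operatorname{dist}(p,\sigma)\le1+\sqrt d\le2\sqrt d$, we have $\sigma\in\mathcal F$ and $|x-x_\sigma|\le5\sqrt d\,r$. By (4.3), $|y-h(x_\sigma)|<\rho$, so $v\in S_{x_\sigma}$. The orthogonal projection $v_1$ of $v$ onto $V_\sigma$ therefore satisfies $|v-v_1|\le\theta\alpha/L$ and $\frac12\le|v_1|\le1$. By (4.4) and (3.3), there are $u',u''\in\sigma$ with
$$\big\langle v_1,(\Lambda_\sigma+g_k'(x))(u''-u')\big\rangle\ge2\mu_\sigma(q|_\sigma)|v_1|\ge\kappa\alpha/4.$$
As $|u''-u'|\le\sqrt d$, it follows that $|(\Lambda_\sigma+g_k'(x))^*v_1|\ge3\theta\alpha$. Using (4.3) again,
$$|h_k'(x)^*v|\ge3\theta\alpha-\|h'(x)-\Lambda_\sigma\|-L|v-v_1|\ge\theta\alpha.$$
This proves $(\mathrm P_k)$ and the theorem. □

In an infinite dimensional target space, the dimension of the normal cone is no longer available for an induction. Subsmoothness can replace it, because (2.1) allows normals to be tested against other points of the set at a fixed small scale.

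THEOREM 4.2. *Let $\Omega$ be a closed subsmooth subset of a Banach space $Y$. Let $f:R^d\to Y$ be $C^1$, let $K\subset R^d$ be compact, and let $\delta\in(0,1]$ and $\gamma>0$. Then there are $\rho>0$ and a $C^\infty$ map $g:R^d\to Y$ with $\|g\|_\infty\le\gamma$ and $\|g'\|_\infty\le\delta$ such that $h=f+g$ satisfies*
$$|h'(x)^*y^*|\ge c(d)\,\delta\,\|y^*\|$$
*whenever $x\in K$, $z\in\Omega$, $\|z-h(x)\|\le\rho$ and $y^*\in N_c(\Omega,z)$.*

*Proof.* Define $K_1$ and $L$ as before, and put $\alpha=\kappa\delta$ and $\beta=\alpha/(32L)$. Choose $r\in(0,\gamma]$ with $2\sqrt d\,r\le1$, so small that the following two estimates hold for every $x\in K$. First,

$$(4.5)\qquad\big\|r^{-1}(f(ru')-f(ru))-f'(x)(u'-u)\big\|\le\alpha/8$$

when $u,u'$ are within $2\sqrt d$ of $x/r$. Second,

$$(4.6)\qquad\langle y^*,z'-z\rangle\le\alpha r/8$$

when $z,z'\in\Omega$ are within $(1+2\sqrt dL)r$ of $f(x)$ and $y^*\in N_c(\Omega,z)$ has norm one. The first estimate follows from uniform continuity of $f'$ on $K_1$. If the second failed for a sequence $r\to0$, then (2.1) would fail at a point of the compact set $\Omega\cap f(K)$.

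For $\sigma\in\mathcal T$ and affine $q:\sigma\to Y$, define
$$D_\sigma(q):=\{r^{-1}(z-f(ru))-q(u):\ u\in\sigma,\ z\in\Omega,\ \|z-f(ru)\|\le r\},$$
$$\nu_\sigma(q):=\inf_{\|y^*\|=1}\ \sup_{e\in D_\sigma(q)}\langle y^*,e\rangle,\qquad\mu_\sigma(q):=|\nu_\sigma(q)|,$$
where $\sup\emptyset=-\infty$. Condition (a) of Lemma 3.1 is clear. For (b), take $p=q$ if $\nu_\sigma(q)\ge t$. Otherwise some unit functional $y^*$ is less than $t$ on $D_\sigma(q)$. Choose $b$ with $\|b\|\le3t$ and $\langle y^*,b\rangle\ge2t$. Then $p=q+b$ has $\nu_\sigma(p)\le-t$.

Lemma 3.1 gives $q$ with $\|q\|_\infty\le1/2$, $\operatorname{Lip}(q)\le\delta$ and $|\nu_\sigma(q|_\sigma)|\ge\alpha$ for all $\sigma$. Take $\tilde q$ from Lemma 3.2, and put $g(x)=r\tilde q(x/r)$ and $\rho=\beta r$.

Let $x,z,y^*$ be as in the statement, with $\|y^*\|=1$. Put $\sigma=\sigma_{x/r}$, and take $u\in\sigma$ with $|x/r-u|\le\beta$. The vector $e=r^{-1}(z-f(ru))-q(u)$ satisfies $\|e\|\le(L+3)\beta\le\alpha/8$. Hence $\|z-f(ru)\|\le r$, and $e\in D_\sigma(q|_\sigma)$. It follows that $\nu_\sigma(q|_\sigma)\ge-\alpha/8$, which forces $\nu_\sigma(q|_\sigma)\ge\alpha$.

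There is therefore an element $e'=r^{-1}(z'-f(ru'))-q(u')$ of $D_\sigma(q|_\sigma)$ with $\langle y^*,e'\rangle\ge7\alpha/8$. By (4.5), (4.6) and (3.3),
$$\frac{3\alpha}4\le\langle y^*,e'-e\rangle\le\frac\alpha4-\langle y^*,h'(x)(u'-u)\rangle.$$
Thus $|h'(x)^*y^*|\ge\alpha/(2\sqrt d)\ge c(d)\delta$. □

Let $C_b^1(R^d,Y)$ be the Banach space of $C^1$ maps $g$ with finite norm $\max\{\|g\|_\infty,\|g'\|_\infty\}$. Take $\tilde N=N$ in the setting of Theorem 4.1 and $\tilde N=N_c$ in that of Theorem 4.2. We call $h$ *transversal to $\Omega$ on $K$* if there are $c,\rho>0$ such that
$$|h'(x)^*y^*|\ge c\|y^*\|\quad\text{for }x\in K,\ z\in\Omega,\ \|z-h(x)\|\le\rho,\ y^*\in\tilde N(\Omega,z).$$

COROLLARY 4.1. *Let $\Omega$ and $f$ be as in Theorem 4.1, with $Y=R^m$, or as in Theorem 4.2. For each compact $K$, the maps $g$ for which $f+g$ is transversal to $\Omega$ on $K$ form an open dense subset of $C_b^1(R^d,Y)$. For all $g$ in a dense $G_\delta$ set, $h=f+g$ is transversal to $\Omega$ on every compact set and satisfies (2.2), for some $\tau$, at each $a\in h^{-1}(\Omega)$.*

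*Proof.* Openness follows by halving $c$ and $\rho$. Density follows by applying the relevant theorem to $f+g_0$, for arbitrary $g_0\in C_b^1(R^d,Y)$. In the case of Theorem 4.1, compactness and the closed graph of $N$ turn (4.1) into transversality on $K$ with any $c<c(d)\delta$. The last assertion follows from Baire's theorem and Lemma 2.1. □

We now prove (G1) and (G2). If $g=(g_1,\dots,g_n)$ lies in the open unit ball $U$ of $C_b^1(R^d,R^{nd})$, then each $\varphi_i=I+g_i$ is a diffeomorphism of $R^d$. Write $B_i=\varphi_i^{-1}(A_i)$.

THEOREM 4.3. *Let $A_1,\dots,A_n\subset R^d$ be closed sets with rectifiable singularities. This holds, in particular, if each is Clarke regular or definable.*

(i) *For all $g$ in a dense $G_\delta$ subset of $U$, the collection $\{B_1,\dots,B_n\}$ is transversal and locally linearly regular at every common point. If some $A_i$ is bounded, this holds on an open dense subset of $U$.*

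(ii) *Let $K$ be compact, $\delta\in(0,1)$ and $\gamma\in(0,\delta]$. There is a $C^\infty$ map $g$ with $\|g\|_\infty\le\gamma$ and $\|g'\|_\infty\le\delta$ such that, at every $a\in K\cap\bigcap_iB_i$,*

$$(4.7)\qquad\Big(\sum_{i=1}^n|x_i^*|^2\Big)^{1/2}\le\frac2{c(d)\delta}\Big|\sum_{i=1}^nx_i^*\Big|\quad\textit{for all }x_i^*\in N(B_i,a),$$

*and $\eta(B_1,\dots,B_n;a)\le2/(c(d)\delta)$.*

*Proof.* Put $\Omega=A_1\times\dots\times A_n$ and $f(x)=(x,\dots,x)$. By Proposition 2.1, $\Omega$ satisfies (2.3). For $h=f+g$ we have $h^{-1}(\Omega)=\bigcap_iB_i$ and
$$\operatorname{dist}(h(x),\Omega)\le2\sum_{i=1}^n\operatorname{dist}(x,B_i).$$
Normals $x_i^*\in N(B_i,a)$ have the form $x_i^*=\varphi_i'(a)^*v_i$ with $v=(v_1,\dots,v_n)\in N(\Omega,h(a))$. Moreover $|x_i^*|\le2|v_i|$ and $h'(a)^*v=\sum_ix_i^*$. Thus (ii) follows from Theorem 4.1 and Lemma 2.1, and (i) follows from Corollary 4.1. If some $A_i$ is bounded, then $B_i$ lies in one fixed compact set for all $g\in U$, which gives the last part of (i). □

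*Remark.* At a transversal point, averaged projections converge locally at a linear rate [13], as do alternating projections for two sets [8]. Transversal Clarke regular sets also satisfy $N(\bigcap_iB_i,a)=\sum_iN(B_i,a)$ [15, Theorem 6.42]. By Theorem 4.3, these properties are $C^1$-generic for Clarke regular sets in $R^d$.

*Remark.* The dependence on $\delta$ in (4.1) is optimal up to the constant. Take $d=m=1$, $\Omega=\{0\}$, $f(x)=2\delta x$, $K=[-1,1]$ and $\gamma\le\delta$. Every admissible $f+g$ has a zero in $K$, and its derivative is at most $3\delta$.

*Remark.* Deformations cannot be replaced by translations. Let $u\in C^1(R^2)$ be Whitney's function [19], whose critical values contain an interval. Let $z$ be a critical point, $t=u(z)$ and $Z=u^{-1}(t)$. If the graph of $u$ and the plane $R^2\times\{t\}$ satisfy (1.1) at $(z,t)$, then $\operatorname{dist}(x,Z)\le\tau|u(x)-t|$ near $z$. But the mean value theorem gives $|u(x)-t|\le\operatorname{dist}(x,Z)/(2\tau)$ near $z$. So $u=t$ near $z$, which is possible for only countably many $t$.

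The next example shows that zero measure in (2.3) cannot be weakened to finite measure, even if only linear regularity is wanted.

*Example.* For $j\ge1$, let
$$P_j=\big\{\big(2^{-j}+i4^{-j},\ (l+\sqrt2\,i^2)4^{-j}\big):\ i,l\text{ integers},\ 0\le i<2^j\big\}.$$
Let $A_1$ consist of the segment $\{0\}\times[-1,1]$ and the points of $\bigcup_jP_j$ in $R\times[-1,1]$. Let $A_2=R\times\{0\}$. The set $A_1$ is compact, $\mathcal H^2(\Sigma_1(A_1))=0$, and $\mathcal H^1(\Sigma_2(A_1))\le2$. We claim that no sufficiently small $C^1$ deformation makes this pair locally linearly regular at all common points.

Property (1.1) is invariant under a common diffeomorphism. So it suffices to consider $A_1$ together with the graph of a $C^1$ function $\psi$ with $|\psi(0)|<1$. Suppose that (1.1) holds at $(0,\psi(0))$, and fix an integer $J>\tau$.

For large $j$, the points of the graph above the columns $i=J,3J,5J$ of $P_j$ lie within $4^{-j}$ of $A_1$. By (1.1), the graph passes through three points of $P_j$, in columns $0<i_1<i_2<i_3<6J$. The slopes of the two consecutive chords differ by $\sqrt2\,(i_3-i_1)$ plus a rational number with denominator at most $36J^2$. This difference is bounded away from zero independently of $j$. Yet both slopes tend to $\psi'(0)$, a contradiction. The same argument shows that Theorem 4.1 fails for $\Omega=A_1$ and $f(s)=(s,0)$.

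For arbitrary closed sets, linear regularity can still be reached if the deformation is only required to be Lipschitz. Such perturbations are those of the radius theorem [6], which measures how large they must be to destroy metric regularity. Here they create an error bound. We claim neither transversality nor genericity in this case.

THEOREM 4.4. *Let $X,Y$ be Banach spaces, $f:X\to Y$ continuous, $\Omega\subset Y$ closed and nonempty, and $\delta,\gamma>0$. There is $g:X\to Y$ with $\operatorname{Lip}(g)\le\delta$ and $\|g\|_\infty\le\gamma$, vanishing on $f^{-1}(\Omega)$, such that $h=f+g$ satisfies*
$$\operatorname{dist}(x,h^{-1}(\Omega))\le\frac4\delta\operatorname{dist}(h(x),\Omega)\quad\textit{whenever }\operatorname{dist}(h(x),\Omega)<\gamma.$$

*Proof.* Let $G=\{(x,y):f(x)-y\in\Omega\}$, a closed set. Call $(e,v)\in G$ *stationary* if

$$(4.8)\qquad\|v\|\le\|y\|+\tfrac\delta4\|x-e\|+\tfrac14\|y-v\|\quad\text{for all }(x,y)\in G.$$

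By Zorn's lemma, there is a maximal family $\mathcal E$ of stationary pairs with $0<\|v\|\le\gamma$ such that $\delta\|e-e'\|\ge\|v\|+\|v'\|$ for distinct members. The open balls $B(e,\|v\|/\delta)$ are disjoint. On such a ball put
$$g(x)=-\Big(1-\frac{\delta\|x-e\|}{\|v\|}\Big)v,$$
and put $g=0$ outside the balls. Each of these tents is $\delta$-Lipschitz and vanishes on the boundary of its ball, so $g$ is $\delta$-Lipschitz. Each center $e$ lies in $h^{-1}(\Omega)$. Taking $y=0$ in (4.8) shows that the balls miss $f^{-1}(\Omega)$, so $g$ vanishes there.

Let $z\in\Omega$ and $w=h(x)-z$, with $\|w\|<\gamma$. Put $y=f(x)-z=w-g(x)$, so that $(x,y)\in G$.

Suppose first that $x$ lies in the ball of $(e,v)\in\mathcal E$, and put $t=\delta\|x-e\|$. Then $\|y\|\le\|w\|+\|v\|-t$ and $\|y-v\|\le\|w\|+t$. So (4.8) gives $t\le\frac52\|w\|$, which is enough.

Suppose next that $x$ lies in no ball, so that $y=w$. Ekeland's principle gives a stationary pair $(e',v')$ with
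$$\|v'\|+\tfrac\delta4\|x-e'\|\le\|w\|.$$
If $v'=0$, then $e'\in f^{-1}(\Omega)\subset h^{-1}(\Omega)$, and we are done. Otherwise maximality gives $(e,v)\in\mathcal E$ with $t:=\delta\|e-e'\|<\|v\|+\|v'\|$. Testing (4.8) at $(e',v')$ yields $3\|v\|\le5\|v'\|+t$. Hence $t\le4\|v'\|$, and
$$\delta\|x-e\|\le4(\|w\|-\|v'\|)+4\|v'\|=4\|w\|.$$
Taking the infimum over $z$ proves the theorem. □

COROLLARY 4.2. *Let $A_1,\dots,A_n$ be nonempty closed subsets of a Banach space $X$, and let $\delta\in(0,1)$ and $\gamma>0$. There are bi-Lipschitz homeomorphisms $\varphi_i=I+g_i$ of $X$, fixing $\bigcap_iA_i$ pointwise, with $\operatorname{Lip}(g_i)\le\delta$ and $\|g_i\|_\infty\le\gamma$, such that the sets $\varphi_i^{-1}(A_i)$ are locally linearly regular with modulus at most $8/\delta$ at every common point.*

*Proof.* Apply Theorem 4.4 to $Y=X^n$ with the sum norm, $\Omega=A_1\times\dots\times A_n$ and $f(x)=(x,\dots,x)$. Then use $\operatorname{dist}(\varphi_i(x),A_i)\le2\operatorname{dist}(x,\varphi_i^{-1}(A_i))$. □

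The constant $c(d)$ obtained above decreases very rapidly with $d$. We do not know whether it can be taken independent of $d$, or whether transversality is $C^1$-dense for subsmooth sets in an infinite dimensional Hilbert space.
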